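# A threshold for vanishing discount rates in reward-penalty learning of communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reward-penalty learning algorithm of Iki, Horiguchi, Yasuda and Kurano for finite communicating Markov decision processes (MDPs), with its fixed discount factor replaced by $1-\tau_n$, where $\tau_n$ decreases to zero. The exploration rates $b_n$ are required to satisfy their divergence condition and $nb_n\to\infty$. We prove that such rates can be chosen to make the algorithm average optimal in every finite communicating MDP if and only if $n\tau_n\to\infty$. If the true transition matrices are used in place of the estimates, $\sum\tau_n=\infty$ is enough. Necessity is shown by examples with 44 states and two actions, in which maximization turns sampling noise into an oscillation of the values. In particular, the algorithm can fail under the schedules of order $1/n$ which are standard in anchored value iteration.

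**Key words:** Adaptive policy, communicating case, vanishing discount, non-stationary value iteration, Halpern iteration, lower bound.

## 1 Introduction and notation

A simple way to control an unknown MDP is to re-estimate its transition matrices after each observation and then make one step of value iteration (cf. [3]). Under the average reward criterion, this method has been justified by ergodicity or span-contraction assumptions (cf. [6, 8, 11]). Iki, Horiguchi, Yasuda and Kurano [9] treated all communicating MDPs by inserting a fixed discount factor $1-\tau$ into the reward-penalty algorithm of [11]. They obtained a family of policies whose loss tends to zero with $\tau$. To get a single optimal policy, one would let $\tau=\tau_n$ vanish during the run. We ask how fast it may vanish.

For known transition matrices, the resulting iteration is that of Hordijk and Tijms [7]. Up to scaling, it is also Halpern's iteration [5] anchored at zero. A decreasing schedule $\tau_n\to0$ then only needs $\sum\tau_n=\infty$, and $\tau_n\sim2/n$ gives a Bellman residual of the optimal order $1/n$ [13]. Sampled versions of Halpern's iteration [2, 12, 14] draw fresh batches of observations between iterations. The algorithm of [9] has just one new observation per iteration, and its timing depends on the earlier iterates.

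In this paper we show that the threshold for this algorithm is $n\tau_n\to\infty$. The main result is the lower bound. If $\liminf n\tau_n<\infty$, then for every exploration schedule satisfying the condition of [9] and $nb_n\to\infty$, the algorithm is not average optimal in some communicating MDP, although its estimates are consistent. Conversely, if $\tau_n\downarrow0$ and $n\tau_n\to\infty$, a suitable exploration schedule makes it optimal in all of them. These statements concern this particular recursion: other algorithms are known to learn every communicating MDP (cf. [10]). Limits on the exploration rate itself are discussed in [1].

Let $S$ be a set of $N$ states, $A$ a finite set of actions and $r$ a known reward function on $S\times A$. Transition matrices $q=(q_{ij}(a))$ are *communicating* if the graph with edges $\{(i,j):q_{ij}(a)>0\text{ for some }a\}$ is strongly connected. The set of such $q$ is denoted by $\mathbb Q^*$. We write $X_n,\Delta_n$ for the state and action at time $n$, and $\mathcal F_n$ for the $\sigma$-field generated by $X_0,\Delta_0,\dots,X_n$. The average reward of a policy $\pi$ is
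$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1T E_\pi\Big(\sum_{n<T}r(X_n,\Delta_n)\,\Big|\,X_0=i,q\Big).$$
For $q\in\mathbb Q^*$ its supremum over $\pi$ is a constant $\psi(q)$. A policy attaining $\psi(q)$ for all $i\in S$ and $q\in\mathbb Q^*$ is *adaptively optimal* for $\mathbb Q^*$.

For functions, $\|\cdot\|$ is the maximum norm and $\operatorname{sp}u=\max u-\min u$. For matrices, $\|q-q'\|=\max_{i,a}\sum_j|q_{ij}(a)-q'_{ij}(a)|$. For $0\le\tau<1$, put
$$U_\tau\{q\}u(i)=\max_{a\in A}\Big\{r(i,a)+(1-\tau)\sum_jq_{ij}(a)u(j)\Big\}.$$
We shall use the following standard bounds.

**Lemma 1.1** (cf. [15]). *For $q\in\mathbb Q^*$ and any function $u$ on $S$,*
$$\min(U_0\{q\}u-u)\le\psi(q)\le\max(U_0\{q\}u-u).$$

Section 2 bounds the variation of the value iterates. Section 3 describes the algorithm and states the threshold, and Section 4 constructs the example. The longer proofs are collected in the Appendix.

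## 2 Variation of the value iterates

Throughout the paper, $\{\tau_n\}_{n\ge1}$ is a nonincreasing sequence in $[0,1)$. Given transition matrices $q^0,q^1,\dots$, define
$$v_0=0,\qquad v_n=U_{\tau_n}\{q^n\}v_{n-1}\quad(n\ge1).\tag{1}$$
Let $S_0,\dots,S_{p-1}$ be the cyclic classes of the graph of $q\in\mathbb Q^*$, so that all transitions from $S_k$ lead to $S_{k+1}$ (indices modulo $p$). Put
$$[u]=\max_k\operatorname{sp}(u|_{S_k}),\qquad d_n=[v_n-v_{n-1}],\qquad \nu_n=\|q^n-q^{n-1}\|.$$

**Lemma 2.1.** *Suppose that $q^n\to q\in\mathbb Q^*$ and that $q^n$ eventually has the same zero entries as $q$. Then (i) $[v_n]$ is bounded, and (ii) there is a constant $L$ such that, for all large $n$,*
$$d_n\le(1-\tau_n)d_{n-1}+L(\tau_{n-1}-\tau_n+\nu_n).\tag{2}$$

*Proof.* See Appendix. ∎

Inequality (2) is a perturbed form of the usual estimate for Halpern's iteration (cf. [16]). If $q^n\equiv q$, it gives $d_n\to0$ whenever $\sum\tau_n=\infty$. For empirical estimates, $\nu_n$ is typically of order $1/n$. The increments of the estimates are nearly martingale differences and are square summable, so one might expect their effects to cancel. Section 4 shows that they need not.

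## 3 The learning algorithm and its threshold

Let $N_n(i,a)$ count the times $t<n$ with $(X_t,\Delta_t)=(i,a)$. From now on, $q^n_{i\cdot}(a)$ is the empirical distribution of the corresponding successor states. It equals an arbitrary initial guess while $N_n(i,a)=0$. Let $a_n(i)$ be a maximizer in (1), with any $\mathcal F_n$-measurable rule for ties.

Let $\phi:[0,1]\to[0,1]$ be strictly increasing, with iterates $\phi^n$, and suppose that $b_n=\phi^n(1)$ is positive and strictly decreasing. The policy $\pi$ draws $\Delta_n$ from $\pi_n(\cdot|X_n)$, where for every $i\in S$
$$\pi_n(a|i)=\phi(\pi_{n-1}(a|i))\quad(a\ne a_n(i)),\qquad \pi_n(a_n(i)|i)=1-\sum_{a\ne a_n(i)}\pi_n(a|i).\tag{3}$$
For constant $\tau_n$ this is the algorithm of [9], up to a shift in the index of the estimates. The first of the following conditions is the one used there.

**Condition A.** $b_n\to0$, $\sum_nb_n^N=\infty$, and all entries of $\pi_0$ are positive.

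**Condition B.** $nb_n\to\infty$.

The choice $\phi(x)=x(1+x^N)^{-1/N}$ of [9] gives $b_n=(n+1)^{-1/N}$, which meets both requirements on $b_n$ when $N\ge2$.

Under Condition A we have $0<\phi(x)<x$ for $x>0$, because $\phi$ maps $(b_{j+1},b_j]$ into $(b_{j+2},b_{j+1}]$. Fix $m_0$ such that $b_{m_0}$ is smaller than $1-b_1$ and than all entries of $\pi_0$. Then (3) gives
$$\pi_n(a|i)\ge\phi(\pi_{n-1}(a|i)),\qquad\pi_n(a|i)\ge b_{n+m_0}\quad\text{for all }i,a.\tag{4}$$
Put $\Lambda_n=\min\{\log n,\log(1/b_n)\}$.

**Lemma 3.1.** *Let $q\in\mathbb Q^*$ and assume Condition A. Almost surely, (i) every state-action pair is tried infinitely often and the hypotheses of Lemma 2.1 hold, and (ii) $\sum_{\alpha T<n\le T}\nu_n=O(\Lambda_T)$ for each $\alpha\in(0,1)$.*

*Proof.* See Appendix. Part (i) follows the argument of [9]. ∎

**Lemma 3.2.** *Assume Condition A and $\tau_n\to0$. Suppose that, almost surely, the hypotheses of Lemma 2.1 hold and $T^{-1}\sum_{n\le T}d_n\to0$. Then $T^{-1}\sum_{n<T}r(X_n,\Delta_n)\to\psi(q)$ almost surely. The same is true if $q^n\equiv q$ is used in (1).*

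*Proof.* See Appendix. ∎

Thus with known transition matrices the policy (3) is optimal whenever $\tau_n\to0$ and $\sum\tau_n=\infty$. For estimated matrices we have the following two theorems.

**Theorem 3.1.** *Assume Condition A, $\tau_n\to0$ and $n\tau_n/\Lambda_n\to\infty$. Then the average reward converges almost surely to $\psi(q)$ for every $q\in\mathbb Q^*$. In particular, $\pi$ is adaptively optimal for $\mathbb Q^*$.*

*Proof.* Summing (2) and using Lemma 3.1, we get
$$\tau_T\sum_{\alpha T<n\le T}d_{n-1}=O(\Lambda_T)=o(T\tau_T).$$
Since $d_n$ is bounded and $\alpha$ is arbitrary, Lemma 3.2 applies. Bounded convergence gives the last assertion. ∎

**Theorem 3.2.** *Suppose that $\liminf n\tau_n<\infty$, and let $\phi$ satisfy Conditions A and B with $N=44$. There is a communicating MDP with 44 states and two actions, and a state $h$, such that*
$$\psi(h,q|\pi)<\psi(q)$$
*for every initial guess, every positive $\pi_0$ and every rule for ties. The MDP depends only on $\phi$ and on an upper bound for $\liminf n\tau_n$.*

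*Proof.* See Section 4. ∎

**Corollary 3.1.** *(i) Let $\tau_n\downarrow0$. There is a $\phi$, satisfying Condition B and Condition A for every $N$, for which $\pi$ is optimal in all finite communicating MDPs if and only if $n\tau_n\to\infty$.*

*(ii) Take $\tau_n=(n+1)^{-\alpha}$ with $\alpha>0$, and $\phi(x)=x(1+x^N)^{-1/N}$ for MDPs with $N$ states. Then $\pi$ is optimal in all finite communicating MDPs if and only if $\alpha<1$.*

*Proof.* Suppose that $n\tau_n\to\infty$. For $n\ge1$ put
$$m_n=\min\{\log(n+2),\inf_{k\ge n}k\tau_k\},\qquad b_n=\big(2+m_n-\tfrac1{n+1}\big)^{-1},$$
and let $b_0=1$. Let $\phi$ interpolate the points $(b_n,b_{n+1})$ linearly, with $\phi(0)=0$. Both conditions hold, and $\Lambda_n\le\log(2+n\tau_n)$, so Theorem 3.1 applies. The other assertions are immediate from the two theorems. ∎

We note that, for a prescribed $\phi$, the theorems leave open the schedules between the orders $1/n$ and $\Lambda_n/n$. We also do not know whether Condition B can be dropped from Theorem 3.2.

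## 4 A counterexample

Fix $\kappa\ge1$ such that $M\tau_M\le\kappa$ for infinitely many $M$. Below, $M\to\infty$ along these integers. Let $\rho>0$ be a small number, to be chosen in terms of $\phi$, and put
$$\delta=\rho/\kappa,\qquad\varepsilon=\rho^2\delta.$$
In this section and in the proofs of its lemmas, $C$ and the constants in $O(\cdot)$ are absolute. Terms $o(1)$ and $o(M)$ have deterministic bounds, which may depend on all the fixed data.

The MDP has $A=\{0,1\}$ and the 14 named states of Table 4.1. An *arc* $(j,k)$ takes the process to $j$ in exactly $k$ transitions, through a one-way corridor of states with reward zero. Arcs with the same destination share a corridor. The corridors to $h,x_1,l,y,x_2,f,e_2$ have $16,8,2,1,1,1,1$ states, so $N=44$.

| state | action | reward | arcs |
|---|---|---|---|
| $h$ | 0 | 0 | $(c,1),(y,2),(z,1)$ with probability $\rho$ each; otherwise $(h,4)$ |
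| $h$ | 1 | $-\varepsilon$ | $(e_1,1)$ |
| $c$ | 0 | 0 | $(x_1,6)$ |
| $c$ | 1 | 0 | $(y,1)$ |
| $y$ | 0 | 0 | $(x_1,1)$ or $(x_1,9)$ |
| $x_i$ $(i=1,2)$ | 0 | 0 | $(x_i^+,1)$ or $(x_i^-,1)$ |
| $x_1^\pm$ | 0 | $\pm1$ | $(x_2,2)$ |
| $x_2^\pm$ | 0 | $\pm1$ | $(h,17)$ |
| $z$ | 0 | 0 | $(h,7)$ or $(h,11)$ |
| $e_1$ | 0 | 0 | $(f,1)$ or $(f,2)$ |
| $f$ | 0 | 0 | $(e_2,1)$ |
| $f$ | 1 | 0 | $(e_2,2)$ |
| $e_2$ | 0 | 0 | $(l,1)$ or $(l,3)$ |
| $l$ | 0 | 0 | $(h,10)$ |
| $l$ | 1 | 0 | $(z,1)$ |

Table 4.1: The MDP. The word "or" means probability $1/2$ each. At every state other than $h,c,f,l$, corridors included, action 1 has the same transitions as action 0 and a reward lower by 1.

This MDP is communicating and its graph has period 1. Call action 1 *costly*, except at $c,f,l$. Call action 1 at $h$ an *exit*.

Let $X_0=h$. The rewards $\pm1$ have mean zero, so the expected total reward is minus the expected total cost of the costly actions. Hence $\psi(q)=0$. We argue by contradiction and assume from now on that $\psi(h,q|\pi)=0$, that is,
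$$E(\text{number of costly actions before time }n)=o(n).\tag{5}$$

Let $0=s_0<s_1<\cdots$ be the visits to $h$. *Cycle* $k$ runs from $s_k$ to $s_{k+1}$. A cycle without an exit has length $4,8,12,24,28$ or $32$. An exit cycle has length between 12 and 20. So only exits can change $s_k$ modulo 4.

Informally, the example works as follows. The two actions at $c$ reach $x_1$ with equal mean delay, and each update of the estimates at $x_1,x_2$ briefly breaks this tie. Taking the maximum produces a gain of order $1/n$ which is unevenly spread over the residues of $n$ modulo 4. The values therefore oscillate. After an exit, the choice at $l$ tends to return the process in the phase which reinforces the oscillation. The oscillation can be held down only by exits being maximizers too often for (5) to hold.

Put $M_\pm=M\pm\lfloor\delta M\rfloor$ and $G=\{n:a_n(h)=1\}$. Let $\theta^i_n=q^n_{x_ix_i^+}(0)-q^n_{x_ix_i^-}(0)$. Let $\lambda_n$ and $\mu_n$ be the estimated probabilities of the shorter arcs at $y$ and $z$ under action 0.

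**Lemma 4.1.** *We have $E|G\cap[1,n]|=o(n)$. For large $M$ there is an event $\Omega_M$, of probability at least $1-C\rho^{1/2}$, on which the following hold for $s_{M_-}\le n\le s_{M_+}$.*

*(a) Every pair has been tried before time $n$, $\|q^n-q\|=o(1)$, and $\operatorname{sp}v_n$ is bounded by a constant independent of $M$. Outside $\{h,c,f,l\}$, action 0 is the only maximizer.*

*(b) Up to time $s_{M_+}$ there are $o(M)$ costly actions and $o(M)$ points of $G$.*

*(c) $N_n(x_i,0)=2\rho M(1+O(\rho))$, and $x_1$ is visited at most $5\rho\delta M$ times between $s_{M_-}$ and $s_{M_+}$.*

*(d) $|\theta^i_n|,\ |\lambda_n-\frac12|,\ |\mu_n-\frac12|\le\beta:=\rho^{-3/4}M^{-1/2}$.*

*Proof.* See Appendix. ∎

We remove the discount by scaling. Define $\gamma_n$ by $\gamma_{s_M}=1$ and $\gamma_{n-1}=(1-\tau_n)\gamma_n$. Then $w_n=\gamma_nv_n$ satisfies
$$w_n(i)=\max_a\Big\{\gamma_nr(i,a)+\sum_jq^n_{ij}(a)w_{n-1}(j)\Big\},\tag{6}$$
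with the same maximizers as (1).

Let $\omega=\sqrt{-1}$. We regard $\mathbb C$ as $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|Z\|_1=|\operatorname{Re}Z|+|\operatorname{Im}Z|$. Put
$$H_n=w_n(h),\quad D_n=H_n-H_{n-4},\quad B_n=H_{n-2}-\tfrac12(H_n+H_{n-4}),\quad Z_n=\omega^nB_n+\omega^{n-1}B_{n-1}.$$
The number $Z_n$ measures the oscillation. Directly from the definitions,
$$B_n=\langle Z_n,\omega^n\rangle,\qquad Z_n-Z_{n-1}=-\tfrac12\omega^n(D_n-D_{n-2}).\tag{7}$$

Next we describe the effect of one cycle on $Z$. For a real sequence $\Theta$, let
$$I_n(\Theta)=\Theta_{n-3}+\Theta_{n-11}+Q_n(\Theta)^+,\qquad Q_n(\Theta)=\Theta_{n-7}-\tfrac12(\Theta_{n-3}+\Theta_{n-11}).$$
Suppose that cycle $k$ visits $x_1$ at time $t$, and that the signs drawn at $x_1,x_2$ are $\xi_1,\xi_2$. Set
$$\hat\Theta_n=\xi_11_{\{n\ge t+1\}}+\xi_21_{\{n\ge t+7\}},\qquad J_k=-\tfrac12\sum_n\omega^n\big(I_n(\hat\Theta)-I_{n-2}(\hat\Theta)\big).$$
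Only $t+4\le n\le t+19$ contribute, so $|J_k|\le C$. For all other cycles set $J_k=0$. The possibly nonzero values of $Q_n(\hat\Theta)$ are listed in Table 4.2.

| $n-t$ | 4–7 | 8, 9 | 10, 11 | 12, 13 | 14–17 |
|---|---|---|---|---|---|
| $2Q_n(\hat\Theta)$ | $-\xi_1$ | $\xi_1$ | $\xi_1-\xi_2$ | $-\xi_2$ | $\xi_2$ |

Table 4.2: The response to one visit to $x_1$ and $x_2$.

Averaged over the signs, $I_n(\hat\Theta)$ equals $1/4$ at each of these 14 times and zero elsewhere. So $J_k$ has mean
$$-\tfrac14\sum_{j=4}^{17}\omega^{t+j}=-\tfrac14\omega^t(1+\omega).$$
A cycle without an exit visits $x_1$ with probability $2\rho$, and then $t\equiv s_k+3\pmod4$. Therefore
$$E(J_k\mid\mathcal F_{s_k},\Delta_{s_k}=0)=\frac\rho2\,\sigma_k,\qquad\text{where }\sigma_k=\omega^{s_k+1}+\omega^{s_k+2}.\tag{8}$$
Both coordinates of $\sigma_k$ are $\pm1$.

Call an exit at time $s=s_k$, $k\ge M$, *regular* if all pairs were tried before time $s-20$ and $|D_m|<1$ for $s-8\le m\le s$. Put
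$$\zeta_k=\max_{s-8\le m\le s}\big\{|Z_m-Z_s|+|\mu_s-\tfrac12||D_m|\big\}.$$
From here on, sums over $k$ run over $M\le k<M_+$.

**Lemma 4.2.** *Let $\rho$ be smaller than a suitable absolute constant and let $M$ be large. On $\Omega_M$, all exits with $M\le k<M_+$ are regular, $\sum_{k:\,\mathrm{exit}}\zeta_k=o(1)$, $\|Z_{s_{M_+}}\|_1\le C\varepsilon$, and*
$$\sum_k\Big|Z_{s_{k+1}}-Z_{s_k}-\frac{J_k}{2M}\Big|\le C\rho^{3/2}\delta+o(1).\tag{9}$$

*Proof.* See Appendix. ∎

Finally we define a score $Y_k\in\{-1,0,1\}$ which records whether $\sigma_k$ points away from the origin. Let $Y_M=-1$. If cycle $k$ has no exit, let $Y_{k+1}=Y_k$. If it has an exit which is not regular, let $Y_{k+1}=1$.

For a regular exit, call a coordinate of $Z_{s_k}$ *large* if its absolute value exceeds $\zeta_k$. Let $Y_{k+1}$ be 1 minus the number of large coordinates whose sign is opposite to that of the same coordinate of $\sigma_{k+1}$. Treating the two coordinates separately, we obtain for a regular exit
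$$\|Z_{s_k}+x\sigma_{k+1}\|_1\ge\|Z_{s_k}\|_1+2xY_{k+1}-4\zeta_k\qquad(x\ge0).\tag{10}$$

**Lemma 4.3.** *There is $\eta>0$, depending only on $\phi$, such that $E\sum_kY_k\ge\eta\delta M-o(M)$.*

*Proof.* See Appendix. ∎

*Proof of Theorem 3.2.* Divide the cycles $M\le k<M_+$ into blocks by cutting just before each exit. Within a block, $\sigma_k$ and $Y_k$ are constant over the cycles without an exit.

By (8), the variables $\tilde J_k=J_k-\frac\rho2\sigma_k1_{\{\Delta_{s_k}=0\}}$ are bounded martingale differences. They vanish on exit cycles, so their block sums are unchanged if we cut just after each exit instead. Those cuts are predictable. Hence the squared moduli of the block sums have total expectation at most $CM$. By (5), the expected number of blocks is $o(M)$. The Cauchy–Schwarz inequality gives
$$E\,\Xi=o(M),\qquad\text{where }\Xi=\sum_{\text{blocks}}\Big|\sum_{k\in\text{block}}\tilde J_k\Big|.$$

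On $\Omega_M$, apply (10) to each block which begins with an exit, taking for $x$ the number of its remaining cycles multiplied by $\rho/(4M)$. For an initial block without an exit, use the triangle inequality and $Y_M=-1$. Adding these inequalities and using Lemmas 4.1(b) and 4.2, we get
$$\frac\rho{2M}\sum_kY_k\le C\varepsilon+C\rho^{3/2}\delta+\frac{C\,\Xi}M+o(1)\quad\text{on }\Omega_M.$$
Off $\Omega_M$, an event of probability at most $C\rho^{1/2}$, the left side is at most $\rho\delta/2$. Take expectations and let $M\to\infty$. Lemma 4.3 then yields
$$\eta\rho\delta\le C\rho^{3/2}\delta.$$
This is false if $\rho<(\eta/C)^2$. For sufficiently small $\rho$, therefore, (5) fails and $\psi(h,q|\pi)<0=\psi(q)$. ∎

We note a consequence for the iteration itself. If also $\tau_n\to0$, then $d_{n+1}=\operatorname{sp}(U_0\{q\}v_n-v_n)+o(1)$ almost surely in this example. By Lemma 3.2, this Bellman residual fails to converge to zero with positive probability, although $q^n\to q$ almost surely.

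## Appendix

### Proof of Lemma 2.1

For large $n$ we have $q^n\ge q/2$ entrywise. The matrix $|A|^{-1}\sum_aq(a)$ is irreducible with period $p$. So there are a multiple $m$ of $p$ and $\alpha>0$ with the following property for large $n$: $m$ uniformly random actions under $q^n,\dots,q^{n-m+1}$ lead from any state of $S_k$ to any given state of $S_k$ with probability at least $\alpha$.

Let $\Gamma=\prod_{n-m<t\le n}(1-\tau_t)$ and $u=v_{n-m}|_{S_k}$. For $i\in S_k$,
$$-m\|r\|+\Gamma(\min u+\alpha\operatorname{sp}u)\le v_n(i)\le m\|r\|+\Gamma\max u.$$
Hence $[v_n]\le2m\|r\|+(1-\alpha)[v_{n-m}]$, which proves (i).

If $q',q''$ have the same zero entries as $q$, then
$$\begin{aligned}[U_\tau\{q'\}u-U_\tau\{q'\}u']&\le(1-\tau)[u-u'],\\ [U_\tau\{q'\}u-U_{\tau'}\{q''\}u]&\le2(|\tau-\tau'|+\|q'-q''\|)[u].\end{aligned}\tag{11}$$
The first inequality follows from monotonicity. For the second, subtract from $u$ its minimum on each class, which leaves both sides unchanged. Now (i) and (11) give (2). ∎

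### Proof of Lemma 3.1

Any pair $(i,a)$ can be tried within $N$ steps from any state. By (4), the conditional probability of trying it in a block of $N$ steps ending by time $n$ is at least $c_0b_{n+m_0}^N$, where $c_0>0$ depends only on $q$. These bounds have a divergent sum over consecutive blocks. The conditional Borel–Cantelli lemma and the law of large numbers give (i).

Since $\nu_n\le2/N_n(X_{n-1},\Delta_{n-1})$, we have on every sample path
$$\sum_{m<n\le T}\nu_n\le2\sum_{i,a}\Big(1+\log\frac T{\max\{1,N_m(i,a)\}}\Big).\tag{12}$$
This proves (ii) for those $T$ with $b_T\le T^{-1/(2N)}$, because then $\log T\le2N\Lambda_T$.

For the other large $T$, the count $N_{\lfloor\alpha T\rfloor}(i,a)$ stochastically dominates a binomial variable with $\lfloor\alpha T/N\rfloor$ trials and success probability $c_0b_T^N\ge c_0T^{-1/2}$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely the count is at least a positive constant times $Tb_T^N$ for all but finitely many such $T$. Substitution in (12) completes the proof. ∎

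### Proof of Lemma 3.2

Write $U=U_0\{q\}$ and $\epsilon_n=d_n+\tau_n+\|q^n-q\|$. The Cesàro means of $\epsilon_n$ tend to zero. In this proof, implied constants may depend on the sample path. By (11), $[Uv_n-v_n]=O(\epsilon_n)$.

Choose $i_k\in S_k$ and let $\bar v_n=v_n-v_n(i_k)$ on $S_k$. Let $g_n$ be the mean of the $p$ numbers $U\bar v_n(i_k)$, and put
$$u_n=\bar v_n+\sum_{j<k}\big(g_n-U\bar v_n(i_j)\big)\quad\text{on }S_k.$$
Then $u_n$ is bounded, $\|u_n-u_{n-1}\|=O(d_n)$, and $(Uu_n-u_n)(i_k)=g_n$ for all $k$. Thus $\operatorname{sp}(Uu_n-u_n)=O(\epsilon_n)$, and Lemma 1.1 gives $Uu_n-u_n=\psi(q)+O(\epsilon_n)$.

Let $\Gamma_n(i,a)=Uu_n(i)-r(i,a)-\sum_jq_{ij}(a)u_n(j)\ge0$. These numbers are bounded, and both $\|\Gamma_n-\Gamma_{n-1}\|$ and $\Gamma_n(i,a_n(i))$ are $O(\epsilon_n)$. By (3), an action which was not the selected maximizer in any of the last $m$ steps has probability at most $b_m$. Hence, with a constant independent of $m$,
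$$E(\Gamma_n(X_n,\Delta_n)\mid\mathcal F_n)=O\Big(b_m+\sum_{j<m}\epsilon_{n-j}\Big).$$
Since $m$ is arbitrary, the left side has Cesàro limit zero. Moreover,
$$r(X_n,\Delta_n)=\psi(q)+O(\epsilon_n)-\Gamma_n(X_n,\Delta_n)+u_n(X_n)-E(u_n(X_{n+1})\mid\mathcal F_n,\Delta_n).$$
Martingale differences whose conditional variances are bounded along almost every path have Cesàro limit zero (cf. [4]). So the $\Gamma_n$ term averages to zero, and the last conditional expectation may be replaced by $u_n(X_{n+1})$. The terms in $u_n$ then telescope, up to $O(1+\sum_{n\le T}d_n)=o(T)$. ∎

### Proof of Lemma 4.1

If $m\in G$, then $\pi_m(1|h)\ge1-b_1$. The next visit to $h$ occurs within 32 steps, and by (4) its exit probability is at least $\phi^{32}(1-b_1)$. Thus $\phi^{32}(1-b_1)E|G\cap[1,n]|$ is at most 32 times the expected number of exits up to time $n+32$. This is $o(n)$ by (5).

We have $M\le s_{M_-}\le s_{M_+}\le64M$. By Markov's inequality, (b) holds with probability tending to one. By Lemmas 2.1 and 3.1, (a) holds with probability at least $1-\rho$ for large $M$. Its last assertion uses the fact that the two actions have equal true transitions and rewards differing by 1.

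By (b) and the law of large numbers, the following hold for $k=M_\pm$ with probability tending to one. Before time $s_k$, each $x_i$ is visited $2\rho k+o(M)$ times, and each of $y,z$ at least $\rho k-o(M)$ times. All but $o(M)$ of these visits use action 0. This gives (c), and shows that the four estimates in (d) rest on at least $\rho M/2$ samples each.

The successive outcomes of a fixed pair are independent and identically distributed. Their centered sample means $\bar\xi_j$ form a reversed martingale, so $P(\sup_{j\ge m}|\bar\xi_j|>\beta)\le1/(m\beta^2)$. For $m\ge\rho M/2$ this is at most $2\rho^{1/2}$, which gives (d). ∎

### Proof of Lemma 4.2

We work on $\Omega_M$, at times between $s_{M_-}+100$ and $s_{M_+}$. There $\tau_n\le\kappa/M$ and $|n-s_M|\le32\delta M$, so $\gamma_n=1+O(\rho)$. Let $H_n^0,H_n^1$ be the values of the two actions at $h$ in (6), and put
$$D_n^0=H_n^0-H_{n-4},\qquad R_n=D_n-D_n^0\ge0.$$
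Note that $R_n=0$ for $n\notin G$. We write $\nabla$ for the backward difference in $n$.

*Step 1: action 0.* Following the arcs gives
$$w_n(x_1)=\Theta_n+H_{n-21},\qquad\Theta_n:=\gamma_{n-1}\theta^1_n+\gamma_{n-4}\theta^2_{n-3}=O(\beta).$$
Write $\lambda=\lambda_{n-2}$ and set
$$\bar\Theta_n=\lambda\Theta_{n-3}+(1-\lambda)\Theta_{n-11},\qquad V_n=(1-\lambda)D_{n-28}-\lambda D_{n-24}.$$
Then
$$\begin{aligned}w_{n-2}(y)&=\bar\Theta_n+\lambda H_{n-24}+(1-\lambda)H_{n-32},\\ w_{n-1}(c)&=w_{n-2}(y)+(\Theta_{n-7}-\bar\Theta_n+V_n)^+,\\ w_{n-1}(z)&=\mu_{n-1}H_{n-8}+(1-\mu_{n-1})H_{n-12}.\end{aligned}$$
Let $\rho_n^c,\rho_n^y$ be the estimated probabilities of the arcs from $h$ to $c,y$. We obtain
$$D_n^0=(\rho_n^c+\rho_n^y)\bar\Theta_n+\rho_n^c(\Theta_{n-7}-\bar\Theta_n+V_n)^+-\sum_{j=1}^7g_{j,n}D_{n-4j},\tag{13}$$
where $0\le g_{j,n}\le4\rho$ and $|\nabla g_{j,n}|\le C(\nu_n+\nu_{n-1}+\nu_{n-2})$. In particular,
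$$|D_n^0|\le C\rho\big(\beta+\max_{n-28\le m<n}|D_m|\big).\tag{14}$$

*Step 2: the exit.* Fix $n$. Let $\bar d=\max_{n-50\le m<n}|D_m|$ and $\bar H=\max_{1\le j\le4}H_{n-j}$, and write $\approx$ for equality up to $O(\bar d)$. Over these 50 steps, $H$ is 4-periodic up to $O(\bar d)$.

It follows that $w_m(l)\approx\max\{H_{m-8},H_{m-10}\}$, which up to $O(\bar d)$ depends only on the parity of $m$. Hence $w_m(e_2)\approx w_{m-1}(l)$ and $w_m(f)\approx\bar H$ at the times needed below. So at each of $z,e_2,e_1$ the two arcs have values equal up to $O(\bar d)$, and
$$H_m^1\approx\bar H-\gamma_m\varepsilon\qquad(n-20\le m\le n).\tag{15}$$

Expand $H_n^1$ along the maximizers at $f,l$ and both arcs at $e_1,e_2,z$, until $h$ is reached. This expresses $H_n^1+\gamma_n\varepsilon$ as a convex combination of values $H_m$ with $n-20\le m\le n-12$, each satisfying $H_m\approx\bar H$. Suppose that $\bar d\le\varepsilon/C_0$, with $C_0$ a large absolute constant. By (15), none of these $m$ lies in $G$, so $D_m=D_m^0$ for each of them.

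Making the same choices four steps earlier gives a lower bound for $H^1_{n-4}$. The weights change by at most $C\sum_{m=n-20}^n\nu_m$ in total, and $\gamma_n\ge\gamma_{n-4}$. For $n\in G$ we have $D_n\le H_n^1-H_{n-4}^1$. Therefore, whenever $\bar d\le\varepsilon/C_0$,
$$D_n^0\le D_n\le\max_{n-20\le m\le n}D_m^0+C\bar d\sum_{m=n-20}^n\nu_m.\tag{16}$$

*Step 3: a uniform bound.* By (a) and (6), $D_n$ is bounded independently of $M$. By (b), the first $\lfloor\delta M\rfloor$ steps of our range contain an interval free of $G$ whose length tends to infinity. On that interval $D_n=D_n^0$. So (14) gives $D_n=o(1)$ on its last 50 steps, if $\rho$ is small.

From then on, (14) and (16) give inductively $\bar d\le\varepsilon/C_0$ and $|D_n|\le C\rho\beta+\bar d/2$. After $O(\log M)$ further steps the initial values are forgotten, and we have
$$|D_n|\le C\rho\beta\qquad(s_M-200\le n\le s_{M_+}).\tag{17}$$
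Since $H_m\ge H_m^1$, (15) now shows that five consecutive values of $H$ differ by at most $2\varepsilon+o(1)$. This proves $\|Z_{s_{M_+}}\|_1\le C\varepsilon$.

*Step 4: differences.* Let $W=[s_M-20,s_{M_+}]$. Denote by $\epsilon_n$ any nonnegative sequence with $\sum_{n\in W}\epsilon_n=o(1)$; it may change from line to line. By (12), $\beta\nu_{n-j}$ is such a sequence for each fixed $j$, because $\beta\log M\to0$.

Let $\chi_n=1$ if $x_1$ is visited in $[n-18,n]$, and $\chi_n=0$ otherwise. By (c), $\sum_W\chi_n\le C\rho\delta M$.

Consider a visit to $x_1$ at time $t$, with signs $\xi_1,\xi_2$. If action 0 is used at $x_1$, then $\theta^1$ changes at time $t+1$. If it is used at $x_2$, then $\theta^2$ changes at time $t+4$. By (c) and (d), the resulting jumps of $\Theta$ occur at $t+1$ and $t+7$ and have sizes
$$\frac{\xi_1+O(\rho)}{2\rho M},\qquad\frac{\xi_2+O(\rho)}{2\rho M}.\tag{18}$$
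Apart from these jumps, $|\nabla\Theta_n|\le C\kappa\beta/M$. Thus
$$|\nabla\Theta_{n-j}|\le\frac{C\chi_n}{\rho M}+\epsilon_n\qquad(3\le j\le11).\tag{19}$$

Write $I_n=I_n(\Theta)$ and $Q_n=Q_n(\Theta)$. By (d) and (19), replacing $\bar\Theta_n$ by $\frac12(\Theta_{n-3}+\Theta_{n-11})$ changes (13) by at most $\epsilon_n$. The positive part in (13) then becomes $Q_n^++F_n$, where $F_n=(Q_n+V_n)^+-Q_n^+$. We have
$$|F_n|\le|V_n|,\qquad|\nabla F_n|\le2|\nabla Q_n|+|\nabla V_n|,$$
and
$$V_n=(1-2\lambda)D_{n-28}-\lambda(D_{n-24}-D_{n-28}).$$
The first term of $V_n$ is $O(\rho\beta^2)$ by (d) and (17). Using the bound on $|F_n|$ and $|F_{n-1}|$ when $\chi_n=1$, and the bound on $|\nabla F_n|$ when $\chi_n=0$, we get
$$|\nabla F_n|\le C\rho\beta^2\chi_n+C\sum_{j=1}^{28}|\nabla D_{n-j}|+\epsilon_n.$$

Now take differences in (13). The changes of the coefficients contribute $\epsilon_n$. After differencing, replacing $\rho_n^c,\rho_n^y$ by $\rho$ in the terms which make up $I_n$ also costs $\epsilon_n$, by (a) and (19). Since $\rho^2\beta^2=\rho^{1/2}/M$, we find
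$$|\nabla D_n^0-\rho\nabla I_n|\le C\rho\sum_{j=1}^{28}|\nabla D_{n-j}|+\frac{C\rho^{1/2}\chi_n}M+\epsilon_n.\tag{20}$$
Also, (19), (16) and (17) give
$$\rho|\nabla I_n|\le\frac{C\chi_n}M+\epsilon_n,\qquad R_n\le1_G(n)\sum_{j=0}^{19}|\nabla D^0_{n-j}|+\epsilon_n.\tag{21}$$
Because $|\nabla D_n-\nabla D_n^0|\le R_n+R_{n-1}$, these inequalities imply
$$|\nabla D_n^0|\le C\rho\sum_{j=1}^{50}|\nabla D^0_{n-j}|+\frac{C\chi_n}M+\epsilon_n.$$

For small $\rho$ the coefficients of the first sum add up to at most $1/2$. The values just before $W$ are $o(1)$ by (14) and (17). Iterating, we bound $|\nabla D_n^0|$ by the convolution of $C\chi_n/M+\epsilon_n$ with a nonnegative sequence of sum at most 2. With (21), this yields
$$|\nabla D_n^0|+|\nabla D_n|\le\frac CM+\epsilon_n,\qquad\sum_W|\nabla D_n|\le C\rho\delta+o(1).\tag{22}$$
Since $|G\cap W|=o(M)$, (21) and (22) give $\sum_WR_n=o(1)$. Summing (20), we conclude that
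$$\sum_W|\nabla D_n-\rho\nabla I_n|\le C\rho^{3/2}\delta+o(1).\tag{23}$$

*Step 5: conclusion.* Regularity of the exits follows from (a) and (17). By (7), (d) and (17),
$$\zeta_k\le C\sum_{j=0}^{8}|\nabla D_{s_k-j}|+C\rho\beta^2.$$
There are $o(M)$ exits, so (22) gives $\sum_{k:\,\mathrm{exit}}\zeta_k=o(1)$.

By (7) and (23), we may replace $Z_{s_{k+1}}-Z_{s_k}$ in (9) by
$$-\frac\rho2\sum_{s_k<n\le s_{k+1}}\omega^n(I_n-I_{n-2}).\tag{24}$$
Here $I_n-I_{n-2}$ is a positively homogeneous Lipschitz function of $\nabla\Theta_{n-12},\dots,\nabla\Theta_{n-3}$. A cycle visiting $x_1$ at time $t$ ends at $t+21$. Hence the only jumps of $\Theta$ which enter (24) are those caused by cycle $k$.

By (18), the expression (24) differs from $J_k/(2M)$ by $O(\rho/M)$ for a cycle through $x_1$ without costly actions. The difference is $O(1/M)$ for the $o(M)$ other cycles through $x_1$. The remaining variation of $\Theta$ contributes $o(1)$ in total. By (c), these errors add up to at most $C\rho^2\delta+o(1)$, which proves (9). ∎

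### Proof of Lemma 4.3

This proof does not restrict to $\Omega_M$. Put
$$\eta_0=\inf_{1-b_1\le x\le1}\{x-\phi^2(x)\},\qquad\eta_1=\tfrac12\phi^3(\tfrac12),\qquad\eta=\eta_0\eta_1.$$
On $[b_{j+1},b_j]$ we have $x-\phi^2(x)\ge b_{j+1}-b_{j+2}$. Finitely many such intervals cover $[1-b_1,1]$, so $0<\eta_0\le1-b_1$.

*Step 1: one exit.* We claim that
$$E(Y_{k+1}\mid\mathcal F_{s_k},\Delta_{s_k}=1)\ge\eta.\tag{25}$$
Write $s=s_k$. We may suppose that the exit is regular and that some coordinate of $Z_s$ is large, since otherwise $Y_{k+1}=1$.

The process reaches $l$ by time $s+8$ without visiting $z$. Consider a step $n>s$ up to and including its arrival. Regularity and $\gamma_{n-1}\ge1$ ensure that action 0 attains $w_{n-1}(z)$ and the relevant corridor values. The advantage of action 0 over action 1 at $l$ is therefore
$$H_{n-10}-\mu_sH_{n-8}-(1-\mu_s)H_{n-12}=\langle Z_{n-8},\omega^n\rangle+(\tfrac12-\mu_s)D_{n-8}.$$
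It has the sign of the coordinate $\langle Z_s,\omega^n\rangle$ whenever that coordinate is large.

If the process is at $l$ at time $n$, action 0 gives $\sigma_{k+1}=\omega^n+\omega^{n-1}$, and action 1 gives its negative. So if $\langle Z_s,\omega^n\rangle$ is large, the maximizer gives
$$\sigma_{k+1}=\operatorname{sgn}\langle Z_s,\omega^n\rangle\,(\omega^n+\omega^{n-1}).\tag{26}$$

Some action has probability at least $1/2$ under $\pi_s(\cdot|f)$. By (4), it has probability at least $\phi^3(1/2)$ at both possible times of arrival at $f$. These times are consecutive and equally likely. Hence each parity of the arrival time at $l$ has probability at least $\eta_1$.

Suppose that exactly one coordinate is large. Then $Y_{k+1}\ge0$. By (26), $Y_{k+1}=1$ if the arrival time has the parity of that coordinate and the maximizer is played. This has probability at least $\eta_1(1-b_1)\ge\eta$.

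Suppose that both coordinates are large. The signs of $\langle Z_s,\omega^n\rangle$ and $\langle Z_s,\omega^{n-1}\rangle$ agree for one parity of $n$ and differ for the other. If they differ at the arrival time, then $Y_{k+1}=0$. If they agree, then $Y_{k+1}=1$ when the maximizer is played and $Y_{k+1}=-1$ otherwise.

Condition on reaching $e_2$ at a time $n-1$ for which the signs at $n$ and $n-1$ agree. The process reaches $l$ at time $n$ or $n+2$ with equal probability. The number $x=\pi_n(a_n(l)|l)\ge1-b_1$ is determined by $\pi_s$, $n$ and the signs of the coordinates of $Z_s$, so it is the same in both cases. In the second case, $a_n(l)$ is not the maximizer at steps $n+1$ and $n+2$, and its probability falls to $\phi^2(x)$. The conditional mean of $Y_{k+1}$ is thus
$$\tfrac12(2x-1)+\tfrac12(1-2\phi^2(x))=x-\phi^2(x)\ge\eta_0.$$
This proves (25).

*Step 2: summation.* Let $p_k=\pi_{s_k}(1|h)$. By (25),
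$$E(Y_{k+1}-Y_k\mid\mathcal F_{s_k})\ge p_k(\eta-Y_k).$$
For fixed $M$, the variables $1/p_k$ are bounded by (4). Dividing by $p_k$ and summing by parts, we get
$$E\sum_k(\eta-Y_k)\le E\Big(2\max_k\frac1{p_k}+\sum_{M<k<M_+}\Big|\frac1{p_k}-\frac1{p_{k-1}}\Big|\Big).\tag{27}$$

Divide the times $0,\dots,64M$ into intervals, starting a new one at each point of $G$, and let $L_1,L_2,\dots$ be their lengths. On the $j$-th interval, $\pi_n(1|h)$ starts at a value at least $b_{m_0}$ and is then updated by $\phi$. So its reciprocal increases there and is at most $1/b_{m_0+L_j}$. The right side of (27) is therefore at most $4E\sum_j1/b_{m_0+L_j}$.

By Condition B, for each $\alpha>0$ there is $K_\alpha$ with $1/b_{m_0+L}\le\alpha L+K_\alpha$ for all $L$. By Lemma 4.1, the expected number of intervals is $o(M)$. Hence (27) is at most $C\alpha M+o(M)$. Since $\alpha$ is arbitrary, the lemma follows. ∎
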